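# Aggregation of conditional Kendall's taus and conditional copulas under total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the dependence between two variables, given that covariates belong to a box, is related to their dependence in smaller boxes. The joint law of the variables and the covariates is assumed to be multivariate totally positive of order two (MTP$_2$), with no smoothness assumption and any number of covariates. For every partition obtained by recursive splitting, with probabilities $w_j$ and conditional Kendall's taus $\tau_j$, we prove that the unconditional Kendall's tau satisfies the sharp inequality $\sqrt{1-\tau}\le\sum_j w_j\sqrt{1-\tau_j}$. For absolutely continuous variables, a max–min transform of the whole copula satisfies a similar inequality, although the copula itself does not. Under the same MTP$_2$ assumption, we deduce a rank criterion for partitioning the covariate space, with a finite-sample bound on the heterogeneity of Kendall's tau within the selected boxes.

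**Keywords:** conditional copula, Kendall's tau, total positivity, simplifying assumption, decision tree.

**MSC 2020:** Primary: 62H20, 60E15; Secondary: 62H05, 62G05.

## 1 Introduction

Conditional copulas [15] describe the dependence between the components of a random vector $\mathbf X$ when covariates $\mathbf Z\in\mathbb R^q$ are observed. Derumigny and Fermanian [5] developed the inference for the copula $C(\cdot|A)$ of $\mathbf X$ given an event $(\mathbf Z\in A)$ of positive probability, typically a box. They showed that this copula and its dependence measures can be estimated at the parametric rate, whatever $q$ is. Throughout the present paper, $\mathbf X=(X_1,X_2)$ is a pair.

The difficulty with these quantities is that they do not aggregate. When two boxes are merged, ranks are recomputed, and the copula on the union depends on the conditional margins. Section 5 of [5] points out that the unconditional Kendall's tau contains cross terms, called co-Kendall's taus there. It may therefore lie above, or below, all the conditional ones. For the same reason, equality of the copulas on given boxes neither implies nor follows from the simplifying assumption, which states that the copula given $\mathbf Z=\mathbf z$ is free of $\mathbf z$ [4, 6].

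This difficulty affects the problem raised in the conclusion of [5]: to partition $\mathbb R^q$ so that dependence varies little inside each box and much between boxes. The trees of [6] maximize differences between conditional Kendall's taus. Without a relation between a box and its sub-boxes, however, one cannot tell whether a split brings us closer to the pointwise conditional dependence.

For covariances, such a relation is classical. If $(\mathbf X,\mathbf Z)$ is MTP$_2$, the law of total covariance and the FKG inequality [7, 10] give
$$\operatorname{Cov}(X_1,X_2)\ge \mathbb E\operatorname{Cov}(X_1,X_2|\mathbf Z).$$
This argument does not apply to rank correlations, whose scores change with the conditioning event. Averages of conditional copulas and of conditional Kendall's taus are studied in [8, 12, 18], and positively dependent Markov trees are compared in [3]. To our knowledge, no nonparametric counterpart of the covariance inequality was available for Kendall's tau or for copulas.

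We give three answers, all for MTP$_2$ laws. Section 2 proves a Cauchy–Schwarz inequality for the co-Kendall's tau of two ordered boxes. It yields the best possible bounds on Kendall's tau in terms of its values on the leaves of a tree. Section 3 obtains an aggregation inequality for the whole copula, after a max–min transform. Section 4 shows that minimizing the average within-box Kendall's tau controls the heterogeneity of Kendall's tau inside the boxes. The proofs are in the appendix.

## 2 Kendall's taus indexed by families of boxes

### 2.1 Two conditioning subsets

Inequalities between vectors, minima $\wedge$ and maxima $\vee$ are componentwise. A nonnegative function $f$ is MTP$_2$ if
$$f(\mathbf y)f(\mathbf y')\le f(\mathbf y\wedge \mathbf y')\,f(\mathbf y\vee \mathbf y')\quad\text{for all }\mathbf y,\mathbf y'.$$

**Condition 1.** The vector $(\mathbf X,\mathbf Z)$ has an MTP$_2$ density $f$ with respect to a product $\lambda_1\otimes\cdots\otimes\lambda_{q+2}$ of $\sigma$-finite Borel measures on $\mathbb R$.

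The variables may be continuous or discrete. Examples include Gaussian copulas with nonnegative partial correlations [11], Archimedean copulas with completely monotone generators [13], and one-factor or Markov tree models whose linking copulas have MTP$_2$ densities. The condition has been advocated for stock returns in [1]. It excludes Student copulas [17].

A box is a product of intervals, bounded or not. We write $p_A:=\mathbb P(\mathbf Z\in A)$ and discard boxes with $p_A=0$. Let $(\mathbf X',\mathbf Z')$ be an independent copy of $(\mathbf X,\mathbf Z)$. The co-Kendall's tau of two boxes is
$$\tau(A,B):=\mathbb E\big[\operatorname{sign}(X_1-X_1')\operatorname{sign}(X_2-X_2')\,\big|\,\mathbf Z\in A,\ \mathbf Z'\in B\big],$$
with $\operatorname{sign}(0)=0$. The conditional Kendall's tau is $\tau(A):=\tau(A,A)$. We denote by $\tau_{\mathbf z}$ the Kendall's tau of $\mathbf X$ given $\mathbf Z=\mathbf z$. Under Condition 1, $\tau(A)\in[0,1]$, and $\tau_{\mathbf Z}\in[0,1]$ almost surely (see Section A.1).

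Write $A\preceq B$ if $\mathbf z\wedge\mathbf z'\in A$ and $\mathbf z\vee\mathbf z'\in B$ whenever $\mathbf z\in A$ and $\mathbf z'\in B$. For closed boxes, this means that every endpoint of $A$ is at most the corresponding endpoint of $B$.

**Theorem 1.** *Under Condition 1, any two boxes $A\preceq B$ satisfy*
$$\{1-\tau(A,B)\}^2\le\{1-\tau(A)\}\{1-\tau(B)\}.\tag{1}$$

See the proof in Section A.2. In the absence of ties, $1-\tau(A,B)$ is twice the probability that an observation from $A$ and one from $B$ are discordant. This is a bilinear form in the two conditional laws, but it is not positive semidefinite. Thus (1) does not follow from the usual Cauchy–Schwarz inequality.

### 2.2 Multiple conditioning subsets

To *split* a box $A$ is to replace it by $A_0:=A\cap\{z_k\le c\}$, or $A_0:=A\cap\{z_k<c\}$, and by $A_1:=A\setminus A_0$. Then $A_0\preceq A_1$. A *tree partition* of $A$ results from finitely many successive splits. Every finite grid is a tree partition.

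**Theorem 2.** *Assume Condition 1. Let $\{A_1,\dots,A_m\}$ be a tree partition of a box $A$, and set $w_j:=p_{A_j}/p_A$. Then*
$$\sum_{j=1}^m w_j^2\{1-\tau(A_j)\}\ \le\ 1-\tau(A)\ \le\ \Big(\sum_{j=1}^m w_j\sqrt{1-\tau(A_j)}\Big)^2.\tag{2}$$
*Moreover,*
$$\sqrt{1-\tau(A)}\le \mathbb E\big[\sqrt{1-\tau_{\mathbf Z}}\,\big|\,\mathbf Z\in A\big].\tag{3}$$

The left inequality in (2) is elementary and holds for every law. The content of the theorem lies in the right one and in (3). By Jensen's inequality, they imply
$$\tau(A)\ \ge\ \sum_{j=1}^m w_j\,\tau(A_j)\ \ge\ \mathbb E[\tau_{\mathbf Z}\,|\,\mathbf Z\in A].\tag{4}$$
In [5], the Kendall's taus between the CAC40 and the AEX given boxes of the DAX are all smaller than the unconditional one. By (4), the opposite pattern cannot occur on a tree partition of an MTP$_2$ law. Also, if $\tau_{\mathbf z}$ is constant, as under the simplifying assumption, then every $\tau(A)$ is at least this constant.

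Neither bound in (2) can be improved, whatever the weights and the conditional taus.

**Theorem 3.** *Let $w_1,\dots,w_m>0$ sum to one, and let $t_1,\dots,t_m\in[0,1]$. For each of the two numbers*
$$\sum_j w_j^2(1-t_j)\qquad\text{and}\qquad\Big(\sum_j w_j\sqrt{1-t_j}\Big)^2,$$
*there are a tree partition $\{A_1,\dots,A_m\}$ of $\mathbb R$ and a sequence of laws satisfying Condition 1 with $q=1$, such that $p_{A_j}=w_j$, $\tau(A_j)\to t_j$, and $1-\tau(\mathbb R)$ tends to that number.*

Theorems 2 and 3 are proved in Section A.3.

**Remark 4.** The proofs of (1) and (2) apply unchanged to boxes of $\mathbb R^{q+2}$ that also restrict $X_1$ and $X_2$. Conditioning $\mathbf X$ on its own tails is thus covered.

**Remark 5.** Association cannot replace Condition 1. Let $X_1,Z,\varepsilon$ be independent standard normal variables and $X_2:=X_1+Z+\varepsilon$. The vector $(X_1,X_2,Z)$ is associated, yet $\tau(\mathbb R)=(2/\pi)\arcsin(1/\sqrt3)<1/2=\tau_z$.

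## 3 Conditional copulas

### 3.1 The conjugate of a copula

**Condition 2.** The measures $\lambda_1$ and $\lambda_2$ in Condition 1 are the Lebesgue measure.

The copulas $C(\cdot|A)$ and $C_{\mathbf z}:=C(\cdot|\mathbf Z=\mathbf z)$ are then uniquely defined, the latter for almost every $\mathbf z$. One might expect (4) to hold with $C(u,v|\cdot)$ in place of $\tau(\cdot)$. This is false, even under the simplifying assumption.

**Example 6.** Let $Z$ be uniform on $\{0,1\}$. Given $Z$, let $\mathbf X$ have density $1/12$ on $[0,3]^2$, except on one unit square where the density is $4/12$. This square is $[0,1]^2$ if $Z=0$ and $[2,3]^2$ if $Z=1$. On its support, the joint density is proportional to $4^{\psi}$, where
$$\psi:=z\,\mathbf 1(x_1\ge2)\mathbf 1(x_2\ge 2)+(1-z)\,\mathbf 1(x_1\le1)\mathbf 1(x_2\le1).$$
Since $\psi$ is supermodular, Condition 1 holds. Both conditional copulas are the $2\times2$ checkerboard copula with value $1/3$ at $(1/2,1/2)$. The unconditional medians are $3/2$, so the unconditional copula takes the value $(9/4+3/2)/12=5/16$ there. Hence Blomqvist's beta is $1/3$ in each box and only $1/4$ overall.

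The quantity that aggregates is the *conjugate*
$$C^*(a,b):=\max_{u\in[0,1]}\ \min_{v\in[0,1]}\ \{au+bv-C(u,v)\},\qquad (a,b)\in[0,1]^2.$$
The definition is modelled on the conjugation of saddle functions [16]. The map $C\mapsto C^*$ reverses the pointwise order and is $1$-Lipschitz for the supremum norm. It fixes the independence copula and sends $\min(u,v)$ to $\max(a+b-1,0)$. It sends the Gaussian copula with parameter $\rho\in(0,1)$ to the one with parameter $-\rho$ (Appendix B). A small conjugate thus indicates strong positive dependence.

**Theorem 7.** *Assume Conditions 1 and 2. With the notation of Theorem 2, for every $(a,b)\in[0,1]^2$,*
$$C^*(a,b|A)\ \le\ \sum_{j=1}^m w_j\,C^*(a,b|A_j)\ \le\ \mathbb E\big[C^*_{\mathbf Z}(a,b)\,\big|\,\mathbf Z\in A\big].\tag{5}$$

See the proof in Section A.4.

### 3.2 Saddle copulas and the simplifying assumption

To return from conjugates to copulas, set
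$$\check D(u,b):=\max_{v\in[0,1]}\{D(u,v)-bv\}.$$
Call $D$ a *saddle copula* if $\check D(\cdot,b)$ is convex for every $b\in[0,1]$. It suffices that $D$ be twice continuously differentiable on $(0,1)^2$ and that, on this set,
$$\partial_{22}D<0,\qquad \partial_{11}D\ \partial_{22}D\le(\partial_{12}D)^2.\tag{6}$$
The positively dependent Gaussian, Clayton, Frank and Gumbel copulas satisfy (6). These facts are checked in Appendix B.

**Corollary 8.** *Assume Conditions 1 and 2.*

*(i) Let $D$ be a saddle copula and $A$ a box. Suppose that $C(\cdot|A_j)\ge D$ on every leaf of a tree partition of $A$, or that $C_{\mathbf Z}\ge D$ almost surely on $(\mathbf Z\in A)$. Then $C(\cdot|A)\ge D$.*

*(ii) Suppose that the partial copula $\bar C:=\mathbb E[C_{\mathbf Z}]$ is a saddle copula. Then the simplifying assumption, $C_{\mathbf Z}=\bar C$ almost surely, holds if and only if $C(\cdot|A)\ge\bar C$ for every box $A$.*

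See the proof in Section A.5. In this setting, the counterpart of the simplifying assumption for boxes is an inequality between copulas. When it holds, every measure of concordance of $C(\cdot|A)$, such as Spearman's rho or Gini's gamma, is at least its pointwise conditional value. Example 6 shows that the saddle assumption cannot be dropped from either statement.

## 4 Application to the construction of partitions

For a tree partition $\mathcal A$ of $\mathbb R^q$, let $\mathcal A(\mathbf z)$ be the leaf that contains $\mathbf z$. Define
$$W(\mathcal A):=\sum_{A\in\mathcal A}p_A\,\tau(A),\qquad W_\infty:=\mathbb E[\tau_{\mathbf Z}],\qquad H(\mathcal A):=\int\{\tau(\mathcal A(\mathbf z))-\tau_{\mathbf z}\}^2\,\mathbb P_{\mathbf Z}(d\mathbf z).$$
The quantity $H(\mathcal A)$ is small when the pointwise Kendall's tau is nearly constant in each leaf and close to the value computed on that leaf. It involves the unknown function $\mathbf z\mapsto\tau_{\mathbf z}$. In contrast, $W(\mathcal A)$ can be estimated from within-box ranks alone.

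**Corollary 9.** *Assume Condition 1.*

*(i) Splitting a leaf $A$ into $A_0$ and $A_1$ lowers $W$ by at least $p_{A_0}p_{A_1}\{\tau(A_0)-\tau(A_1)\}^2/(4p_A)$.*

*(ii) The infimum of $W$ over tree partitions is $W_\infty$. It is approached along the dyadic grids of Section A.1.*

*(iii) Every tree partition satisfies $H(\mathcal A)\le4\{W(\mathcal A)-W_\infty\}$.*

Thus $W$ plays the role of the residual sum of squares in a regression tree. Differences between boxes lower it, and its near-minimizers have homogeneous boxes.

Consider now an i.i.d. sample of size $n$ from $(\mathbf X,\mathbf Z)$. Let $n_A$ be the number of observations with covariates in $A$. Let $\hat\tau(A)$ be the average product of signs over their $\binom{n_A}{2}$ pairs, with $\hat\tau(A):=1$ if $n_A\le1$. Set
$$\hat W(\mathcal A):=\sum_{A\in\mathcal A}\frac{n_A}{n}\,\hat\tau(A).$$

**Theorem 10.** *Assume Condition 1. Let $\mathcal T$ be a nonrandom finite family of tree partitions of $\mathbb R^q$, each with at most $m$ leaves, and let $\hat{\mathcal A}$ minimize $\hat W$ over $\mathcal T$. For $\delta\in(0,1)$, set $t_n:=\{8\log(2|\mathcal T|/\delta)/n\}^{1/2}$. With probability at least $1-\delta$, both*
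$$H(\hat{\mathcal A})\le4\min_{\mathcal A\in\mathcal T}\{W(\mathcal A)-W_\infty\}+8t_n+\frac{4m}{n}\tag{7}$$
*and*
$$\mathbb E[\tau_{\mathbf Z}]\le\hat W(\hat{\mathcal A})+t_n.\tag{8}$$

Both results are proved in Section A.6. If the cuts are chosen among $K$ fixed values per covariate, then $|\mathcal T|\le(2mqK)^m$. The number of covariates then enters $t_n$ only through its logarithm.

The first term in (7) vanishes if the conditional law of $\mathbf X$ is constant on the leaves of some member of $\mathcal T$. For every law satisfying Condition 1, it tends to zero when $\mathcal T$ contains dyadic grids of increasing order. Letting $\mathcal T$ grow slowly with $n$ therefore gives $H(\hat{\mathcal A})\to0$ in probability. Inequality (8) is an upper confidence bound for the average pointwise Kendall's tau, and it is valid however coarse the partitions are.

## 5 Conclusion

For MTP$_2$ laws, the dependence of a pair given a box is constrained by its dependence on the leaves of any tree partition of that box. The constraint is sharp for Kendall's tau, and it extends to the conjugate of the whole copula. It also provides a criterion for discretizing covariates that requires no model for the conditional margins.

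Several questions remain open. We do not know whether (4) holds for Spearman's rho, or whether (2) holds for partitions into boxes that are not generated by a tree. For a vector $\mathbf X$ with more than two components, our results apply to each pair, but we have no analogue of (5) for the joint copula. Finally, Theorem 10 concerns an exact minimizer over $\mathcal T$, and we have not analysed a greedy search.

## A Proofs

### A.1 Preliminaries

Products of MTP$_2$ functions are MTP$_2$. So are indicators of sublattices and nonnegative functions of one coordinate. We also use the following result of Karlin and Rinott [10], a consequence of the four functions theorem [2]: integrating an MTP$_2$ function over some of its coordinates, with respect to a product of $\sigma$-finite measures, gives an MTP$_2$ function of the remaining ones.

For a bivariate MTP$_2$ Lebesgue density, each variable is stochastically increasing in the other. The copula is then concave in each argument, and Kendall's tau is nonnegative [14, Section 5.2].

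**Smoothing.** Let $A_0\preceq A_1$ be boxes and let $\phi_\varepsilon$ be the $\mathcal N(0,\varepsilon^2)$ density. For $i\in\{0,1\}$, set
$$g_i(\mathbf x):=\mathbb E\big[\phi_\varepsilon(x_1-X_1)\,\phi_\varepsilon(x_2-X_2)\,\big|\,\mathbf Z\in A_i\big].$$
This is the conditional density of $\mathbf X$ plus an independent Gaussian noise. It is smooth and positive on $\mathbb R^2$, and its marginal densities are bounded. The set $\{(\mathbf z,i):\mathbf z\in A_i\}$ is a sublattice, and $(x,x')\mapsto\phi_\varepsilon(x-x')$ is MTP$_2$. Therefore
$$(\mathbf x,i)\mapsto g_i(\mathbf x)\ \text{ is MTP}_2\text{ on }\mathbb R^2\times\{0,1\}.\tag{9}$$

Let $\tau^\varepsilon_{ij}$ be the expected product of signs for independent observations from $g_i$ and $g_j$. For a standard normal $N$ and every real $d$, including $d=0$, we have $\mathbb E\operatorname{sign}(d+\varepsilon N)\to\operatorname{sign}(d)$ as $\varepsilon\to0$. Since the noise coordinates are independent, dominated convergence gives $\tau^\varepsilon_{ij}\to\tau(A_i,A_j)$. Taking $A_0=A_1=A$ shows that $\tau(A)\ge0$.

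Under Condition 2, the limiting margins are continuous, so the copula of $g_i$ tends uniformly to $C(\cdot|A_i)$. In particular, $C(\cdot|A)$ is concave in each argument.

**Refinement.** Let $\mathcal D_r$ be the dyadic grid with cuts at $k2^{-r}$, $|k|\le r2^r$, in every coordinate. These partitions are nested and generate the Borel $\sigma$-field. The conditional densities of $\mathbf X$ satisfy
$$f(\mathbf x|\mathcal D_r(\mathbf Z))=\mathbb E\big[f(\mathbf x|\mathbf Z)\,\big|\,\mathcal D_r(\mathbf Z)\big].$$
By martingale convergence, $\mathbb E|f(\mathbf x|\mathcal D_r(\mathbf Z))-f(\mathbf x|\mathbf Z)|\to0$ for almost every $\mathbf x$. This expectation is at most twice the density of $\mathbf X$, so its integral with respect to $\lambda_1\otimes\lambda_2$ also tends to zero.

Two densities at $L^1$ distance $d$ have Kendall's taus within $2d$ of each other. If their margins are continuous, their copulas are uniformly within $3d$. Hence, in $L^1(\mathbb P)$,
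$$\tau(\mathcal D_r(\mathbf Z))\to\tau_{\mathbf Z}\qquad\text{and, under Condition 2,}\qquad\|C(\cdot|\mathcal D_r(\mathbf Z))-C_{\mathbf Z}\|_\infty\to0.\tag{10}$$
In particular, $\tau_{\mathbf Z}\ge0$ almost surely.

### A.2 Proof of Theorem 1

Take $A_0:=A$ and $A_1:=B$ in Section A.1. Fix $t>0$ and define
$$h:=t\,g_1-g_0,\qquad \Lambda(x_1,x_2):=\int_{[x_1,\infty)\times(-\infty,x_2]}h.$$
The function $\Lambda$ is continuous on $[-\infty,\infty]^2$. It vanishes when $x_1=+\infty$ or $x_2=-\infty$. We shall prove that $\int\Lambda h\ge0$, by cutting the level sets of $\Lambda$ into intervals as in the rising sun lemma of F. Riesz.

*Step 1: two sign rules.* Let $J$ be a nonempty open interval, possibly unbounded. We claim that, for all real $x_1$ and $x_2$,
$$\int_{J\times(-\infty,x_2]}h\ge0\quad\Longrightarrow\quad\int_Jh(y,x_2)\,dy\ge0,\tag{11}$$
$$\int_{[x_1,\infty)\times J}h\le0\quad\Longrightarrow\quad\int_Jh(x_1,y)\,dy\le0.\tag{12}$$
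By (9) and integration over $J$, the ratio
$$s\mapsto\int_Jg_1(y,s)\,dy\Big/\int_Jg_0(y,s)\,dy$$
is nondecreasing. If the conclusion of (11) fails, this ratio is less than $1/t$ at $x_2$, hence on all of $(-\infty,x_2]$. Then $\int_Jh(y,s)\,dy<0$ for every $s\le x_2$, which contradicts the premise.

Similarly, if $\int_Jh(x_1,y)\,dy>0$, then $\int_Jh(s,y)\,dy>0$ for every $s\ge x_1$. This proves (12).

*Step 2: positive levels.* Fix $c>0$ and $x_2\in\mathbb R$. The open set $\{x_1\in\mathbb R:\Lambda(x_1,x_2)>c\}$ is a countable disjoint union of intervals $J=(l,r)$. Since $\Lambda(+\infty,x_2)=0$, each $r$ is finite and $\Lambda(r,x_2)=c$. Also $\Lambda(l,x_2)\ge c$, whether $l$ is finite or not. Therefore
$$\int_{J\times(-\infty,x_2]}h=\Lambda(l,x_2)-\Lambda(r,x_2)\ge0.$$
Apply (11), sum over the intervals, and integrate over $x_2$. This gives
$$\int_{\{\Lambda>c\}}h\ge0.\tag{13}$$

*Step 3: negative levels.* Fix $c>0$ and $x_1\in\mathbb R$. The open set $\{x_2\in\mathbb R:\Lambda(x_1,x_2)<-c\}$ is a countable disjoint union of intervals $J=(l,r)$. Since $\Lambda(x_1,-\infty)=0$, each $l$ is finite and $\Lambda(x_1,l)=-c$, while $\Lambda(x_1,r)\le-c$. Therefore
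$$\int_{[x_1,\infty)\times J}h=\Lambda(x_1,r)-\Lambda(x_1,l)\le0.$$
Apply (12), sum over the intervals, and integrate over $x_1$. This gives
$$\int_{\{\Lambda<-c\}}h\le0.\tag{14}$$

*Step 4: conclusion.* The function $\Lambda$ is bounded and $h$ is integrable. By Fubini's theorem, (13) and (14),
$$\int\Lambda h=\int_0^\infty\Big(\int_{\{\Lambda>c\}}h-\int_{\{\Lambda<-c\}}h\Big)\,dc\ \ge\ 0.$$
On the other hand, by symmetry in $\mathbf x$ and $\mathbf x'$,
$$\begin{aligned}4\int\Lambda h&=2\iint\mathbf 1\{(x_1-x_1')(x_2-x_2')<0\}\,h(\mathbf x)h(\mathbf x')\,d\mathbf x\,d\mathbf x'\\&=t^2(1-\tau^\varepsilon_{11})-2t(1-\tau^\varepsilon_{01})+(1-\tau^\varepsilon_{00}).\end{aligned}$$
Letting $\varepsilon\to0$, we obtain
$$0\le2\{1-\tau(A,B)\}\le t\{1-\tau(B)\}+t^{-1}\{1-\tau(A)\}.$$
Taking the infimum over $t>0$ gives (1). $\Box$

### A.3 Proofs of Theorems 2 and 3

*Theorem 2.* For any finite partition of $A$,
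$$p_A^2\{1-\tau(A)\}=\sum_{j,k}p_{A_j}p_{A_k}\{1-\tau(A_j,A_k)\}.\tag{15}$$
All the terms are nonnegative. Keeping those with $j=k$ gives the left inequality in (2).

Set $d(A):=p_A\sqrt{1-\tau(A)}$. For a single split, (15) and Theorem 1 give $d(A)\le d(A_0)+d(A_1)$. Induction on the number of splits gives $d(A)\le\sum_jd(A_j)$, which is the right inequality in (2).

The law of $(\mathbf X,\mathbf Z)$ given $\mathbf Z\in A$ satisfies Condition 1, so it suffices to prove (3) for $A=\mathbb R^q$. Apply (2) to $\mathcal D_r$ and let $r\to\infty$, using (10) and bounded convergence. $\Box$

*Theorem 3.* Set $s_j:=\sqrt{1-t_j}$ and relabel so that $s_1\le\dots\le s_m$. Let $\mathbb P(Z=j)=w_j$, and partition $\mathbb R$ into intervals $A_j$ with $j\in A_j$. Fix an integer $N\ge1$ and define
$$\pi_j(k):=(1-s_j)/N\quad(1\le k\le N),\qquad\pi_j(N+1):=s_j.$$
Given $Z=j$, draw $k$ from $\pi_j$, and then draw $\mathbf X$ uniformly on $[k,k+1)^2$.

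The union of these squares is a sublattice. The function $(k,j)\mapsto\pi_j(k)$ is MTP$_2$ because the $s_j$ are nondecreasing. The joint density is the indicator of that union times $w_j\pi_j(\lfloor x_1\rfloor)$, so Condition 1 holds.

Two observations in different squares are concordant. For two observations in the same square, the product of signs has mean zero. With $\bar s:=\sum_jw_js_j$, this gives
$$1-\tau(A_j)=s_j^2+\frac{(1-s_j)^2}{N},\qquad1-\tau(\mathbb R)=\bar s^2+\frac{(1-\bar s)^2}{N}.$$
Letting $N\to\infty$ yields the second number in the statement.

For the first number, translate the $j$th conditional law by $j(N+1)$ in both coordinates. The support of $(k,j)$ becomes totally ordered, so Condition 1 still holds. The $\tau(A_j)$ are unchanged, and all the co-Kendall's taus between distinct leaves equal one. Conclude by (15). $\Box$

### A.4 Proof of Theorem 7

We first express the conjugate as a single infimum.

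**Lemma 11.** *Let $g$ be an MTP$_2$ density on $\mathbb R^2$ obtained by Gaussian smoothing as in Section A.1. Denote its cdf by $G$, its marginal cdfs by $G_1,G_2$, and its copula by $C$. For $a,b\in(0,1)$, set*
$$L(\mathbf x):=G(\mathbf x)-aG_1(x_1)-bG_2(x_2),\qquad S:=L-\frac{\partial_1L\ \partial_2L}{g}.$$
*Then $\inf_{\mathbf x\in\mathbb R^2}S(\mathbf x)=-C^*(a,b)$.*

*Proof.* We have $\partial_1\partial_2L=g$ and
$$\xi(\mathbf x):=\frac{\partial_1L(\mathbf x)}{g(\mathbf x)}=\int\{\mathbf 1(y\le x_2)-a\}\,\frac{g(x_1,y)}{g(x_1,x_2)}\,dy.\tag{16}$$
The ratio in the integral is nonincreasing in $x_1$ when $y\le x_2$, and nondecreasing in $x_1$ when $y>x_2$. Hence $\partial_1\xi\le0$.

Let $r(x_2)$ be the conditional $b$-quantile of the first coordinate given that the second equals $x_2$. The map $r$ is continuous and nondecreasing, and $\partial_2L(\mathbf x)$ has the sign of $x_1-r(x_2)$. Since $S=L-\xi\,\partial_2L$,
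$$\partial_1S=\partial_1L-\xi g-\partial_1\xi\ \partial_2L=-\partial_1\xi\ \partial_2L.$$
Thus $S(\cdot,x_2)$ is minimal at $r(x_2)$, where it equals $L(r(x_2),x_2)$.

Define the continuous function $M(x_1):=\sup_yL(x_1,y)$. By the definition of the conjugate, $\inf M=-C^*(a,b)$. The derivative of $y\mapsto L(r(x_2),y)$ has the sign of $r(x_2)-r(y)$, so $L(r(x_2),x_2)=M(r(x_2))$. Consequently, $\inf S$ is the infimum of $M$ over the interval $r(\mathbb R)$.

It remains to check that $M$ is not smaller outside this interval. If $x_1\le\inf r$, then $L(x_1,\cdot)$ is nonincreasing, so $M(x_1)=-aG_1(x_1)\ge M(\inf r)$. If $x_1\ge\sup r$, then $L(x_1,\cdot)$ is nondecreasing, so $M(x_1)=(1-a)G_1(x_1)-b\ge M(\sup r)$. Hence $\inf S=\inf M$. $\Box$

Now split $A$ into $A_0\preceq A_1$, with weights $w_0$ and $w_1$, and fix $a,b\in(0,1)$. By (9), the lemma applies to $g_0$, to $g_1$ and to $g:=w_0g_0+w_1g_1$. Denote the corresponding functions by $L_0,L_1,L$ and $S_0,S_1,S$. Then $L=w_0L_0+w_1L_1$.

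Set $\xi_i:=\partial_1L_i/g_i$ and $\eta_i:=\partial_2L_i/g_i$. By (9), the ratio $g_i(x_1,y)/g_i(x_1,x_2)$ is nonincreasing in $i$ for $y\le x_2$, and nondecreasing in $i$ for $y>x_2$. Formula (16) gives $\xi_1\le\xi_0$. Exchanging the coordinates gives $\eta_1\le\eta_0$. Therefore, at every point of $\mathbb R^2$,
$$\begin{aligned}S-w_0S_0-w_1S_1&=\sum_iw_ig_i\xi_i\eta_i-\frac1g\Big(\sum_iw_ig_i\xi_i\Big)\Big(\sum_iw_ig_i\eta_i\Big)\\&=\frac{w_0g_0\,w_1g_1}{g}\,(\xi_0-\xi_1)(\eta_0-\eta_1)\ \ge\ 0.\end{aligned}$$
It follows that $\inf S\ge w_0\inf S_0+w_1\inf S_1$. Apply Lemma 11 and let $\varepsilon\to0$. Since conjugation is $1$-Lipschitz,
$$C^*(a,b|A)\le w_0\,C^*(a,b|A_0)+w_1\,C^*(a,b|A_1).$$
This extends to $(a,b)\in[0,1]^2$ by continuity. Induction on the number of splits gives the first inequality in (5).

For the second one, apply the first to the law of $(\mathbf X,\mathbf Z)$ given $\mathbf Z\in A_j$ and to the grids $\mathcal D_r$. By (10), $C^*(a,b|A_j)\le\mathbb E[C^*_{\mathbf Z}(a,b)|\mathbf Z\in A_j]$. Average over $j$. $\Box$

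### A.5 Proof of Corollary 8

(i) Write $C:=C(\cdot|A)$. Conjugation reverses the order, so Theorem 7 gives $C^*\le D^*$ under either assumption. Note that
$$C^*(a,b)=\max_u\{au-\check C(u,b)\},$$
and likewise for $D$. The function $\check D(\cdot,b)$ is convex with slopes in $[0,1]$. By Legendre duality,
$$\check D(u,b)=\max_{a\in[0,1]}\{au-D^*(a,b)\}\le\max_{a\in[0,1]}\{au-C^*(a,b)\}\le\check C(u,b).$$
The function $C(u,\cdot)$ is concave with slopes in $[0,1]$. By duality again,
$$C(u,v)=\min_{b\in[0,1]}\{bv+\check C(u,b)\}\ge\min_{b\in[0,1]}\{bv+\check D(u,b)\}\ge D(u,v).$$

(ii) Under the simplifying assumption, apply (i) with $D=\bar C$. Conversely, suppose that $C(\cdot|A)\ge\bar C$ for every box. Then $C_{\mathbf Z}\ge\bar C$ almost surely, by (10). Both sides have the same expectation, so they coincide almost surely at all rational points, and then everywhere by continuity. $\Box$

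### A.6 Proofs of Corollary 9 and Theorem 10

*Corollary 9.* Set $\sigma(A):=\sqrt{1-\tau(A)}$ and $\sigma_{\mathbf z}:=\sqrt{1-\tau_{\mathbf z}}$. These numbers lie in $[0,1]$, where $|s^2-s'^2|\le2|s-s'|$. For a split, (2) gives
$$\begin{aligned}\tau(A)-\sum_iw_i\tau(A_i)&\ge\sum_iw_i\sigma(A_i)^2-\Big(\sum_iw_i\sigma(A_i)\Big)^2\\&=w_0w_1\{\sigma(A_0)-\sigma(A_1)\}^2.\end{aligned}$$
Multiplying by $p_A$ proves (i). Statement (ii) follows from (4) and (10).

For (iii), inequality (3) reads $\sigma(A)\le\mathbb E[\sigma_{\mathbf Z}|\mathbf Z\in A]$. Expanding the square, we get
$$\begin{aligned}\mathbb E\big[\{\sigma_{\mathbf Z}-\sigma(A)\}^2\,\big|\,\mathbf Z\in A\big]&\le\mathbb E[\sigma_{\mathbf Z}^2|\mathbf Z\in A]-\sigma(A)^2\\&=\tau(A)-\mathbb E[\tau_{\mathbf Z}|\mathbf Z\in A].\end{aligned}$$
Multiply by $4p_A$ and sum over the leaves. $\Box$

*Theorem 10.* We use two bounds of Hoeffding [9, Sections 4 and 5]. An average $U$ of $k$ independent variables with values in $[-1,1]$ satisfies $\mathbb Ee^{\theta(U-\mathbb EU)}\le e^{\theta^2/(2k)}$ for all real $\theta$. A U-statistic of order two, based on $k\ge2$ i.i.d. observations and a kernel with values in $[-1,1]$, satisfies the same bound with $\lfloor k/2\rfloor$ in place of $k$.

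Fix $\mathcal A\in\mathcal T$. Define $\tilde W$ like $\hat W(\mathcal A)$, but with $\tau(A)$ in place of $\hat\tau(A)$ when $n_A\le1$. Then $0\le\hat W(\mathcal A)-\tilde W\le m/n$. Set $\bar W:=\sum_A(n_A/n)\tau(A)$.

Given the leaves to which the observations belong, the subsamples are independent and each of them is i.i.d. Since $k^2/\lfloor k/2\rfloor\le3k$ for $k\ge2$, the conditional expectation of $e^{\theta(\tilde W-\bar W)}$ is at most $e^{3\theta^2/(2n)}$. Moreover, $\bar W$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $W(\mathcal A)$. Hence
$$\mathbb Ee^{\theta\{\tilde W-W(\mathcal A)\}}\le e^{2\theta^2/n},\qquad\mathbb P\big(|\tilde W-W(\mathcal A)|>t\big)\le2e^{-nt^2/8}.$$
By a union bound, with probability at least $1-\delta$,
$$-t_n\le\hat W(\mathcal A)-W(\mathcal A)\le t_n+m/n\qquad\text{for all }\mathcal A\in\mathcal T.$$
On this event,
$$W_\infty\le W(\hat{\mathcal A})\le\hat W(\hat{\mathcal A})+t_n\le\min_{\mathcal A\in\mathcal T}W(\mathcal A)+2t_n+m/n.$$
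This proves (8), and Corollary 9(iii) gives (7). $\Box$

## B Examples of saddle copulas

Assume (6) and fix $b$. For $u\in(0,1)$, the maximizer $v(u)$ in the definition of $\check D(u,b)$ is unique and continuous in $u$. It is nondecreasing because $D$ is $2$-increasing. On the interval where $0<v(u)<1$, implicit differentiation gives
$$\partial_{11}\check D(u,b)=\Big(\partial_{11}D-\frac{(\partial_{12}D)^2}{\partial_{22}D}\Big)(u,v(u))\ge0.$$
To the left of this interval, $\check D(u,b)=0$. To its right, $\check D(u,b)=u-b$. Since $\check D(\cdot,b)$ is continuous with slopes in $[0,1]$, it is convex.

For the usual families, $\partial_{22}D<0$ by direct differentiation, and the ratio $R:=\partial_{11}D\,\partial_{22}D/(\partial_{12}D)^2$ is at most one:

- For the Gaussian copula with $\rho\in(0,1)$, $R=\rho^2$.
- For the Clayton copula with $\theta>0$, $R=(1-u^\theta)(1-v^\theta)$.
- For the Frank copula with $\theta>0$, the logit of $\partial_2D$ is $\ell(u)-\theta v$, where $\ell(u):=\log\{(1-e^{-\theta u})/(e^{-\theta u}-e^{-\theta})\}$. Hence $R=\theta^2/\{\ell'(u)\ell'(v)\}$, and $\ell'\ge\theta$.
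- For the Gumbel copula with $\theta>1$, differentiate $D(u^t,v^t)=D(u,v)^t$ twice at $t=1$. With $\mathbf d:=(u\log u,v\log v)$, this gives
$$D\log D=u\,\partial_1D\log u+v\,\partial_2D\log v,$$
$$\mathbf d^\top\nabla^2D\,\mathbf d=D\log^2D-u\,\partial_1D\log^2u-v\,\partial_2D\log^2v.$$
The last expression is nonnegative because $|\log u|$ and $|\log v|$ are at most $|\log D|$. The Hessian is therefore not negative definite, and $R\le1$.

Finally, let $D$ be the Gaussian copula with $\rho\in(0,1)$, and let $a,b\in(0,1)$. By the convexity just proved, the max–min that defines $D^*(a,b)$ is attained at the solution $(u,v)$ of $\nabla D(u,v)=(a,b)$. Solving this system gives
$$\partial_aD^*(a,b)=u=\Phi\Big(\frac{\Phi^{-1}(b)+\rho\,\Phi^{-1}(a)}{\sqrt{1-\rho^2}}\Big),$$
where $\Phi$ is the standard normal cdf. Since $D^*(0,b)=0$, the conjugate $D^*$ is the Gaussian copula with parameter $-\rho$.
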